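\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{Tensor Random Projection of Arbitrary Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

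\begin{abstract}
Sun, Guo, Tropp and Udell showed that a Khatri--Rao product of two sub-Gaussian
matrices, called a Tensor Random Projection (TRP), nearly preserves the length of
a fixed vector. The optimal dimension for one vector is now known, as is a
near-optimal dimension for subspaces. We determine the distortion of the TRP on
\emph{every} set, for every fixed order $N$ and any number of replicates, up to a
power of the logarithm of the output dimension $k$. The Gaussian width in Gordon's
theorem is replaced by two mean widths $w_k\le W$ of the set. The distortion is at
least of order $w_k/\sqrt k+W^2/k$, and at most the same expression with
logarithms raised to the powers $N/2$ and $N-1$. Both exponents are optimal, and
the input dimension does not appear. The upper bound holds for sub-Gaussian
factors and the lower bound for Gaussian factors. As a consequence,
$k=O(\epsilon^{-2}r\log m+\epsilon^{-1}r\log^N m)$ suffices for all unit vectors
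that are combinations of $m$ given unit vectors with coefficients of $\ell_1$ norm
at most $\sqrt r$. The case $r=1$ is the optimal Johnson--Lindenstrauss bound, and
for $r$-sparse tensors with large modes we obtain the exact order of the
restricted isometry constant of the Gaussian TRP.
\end{abstract}

\section{Introduction}
A dense random map from $\R^d$ to $\R^k$ has $kd$ entries, which is too many to
store when the inputs are tensors with $d=d_1\cdots d_N$ coordinates. The Tensor
Random Projection (TRP) of Sun, Guo, Tropp and Udell \cite{SGTU} uses rows that are
tensor products of short random vectors and needs only $k(d_1+\dots+d_N)$ numbers.
Their main theorem says that, for $N=2$ and a fixed unit vector $\bx$, the TRP $f$
satisfies
\begin{equation}\label{eq:source}
\PP\big(|\|f(\bx)\|^2-1|\ge\epsilon\big)\le C\exp\big[-c(\sqrt k\epsilon)^{1/2}\big].
\end{equation}
Hence $k=O(\epsilon^{-2}\log^4m)$ suffices for $m$ points. Regression, sparse
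recovery and low-rank approximation need a guarantee on an infinite set. The rows
of a TRP have heavy tails, so a union bound over a net of such a set can
overestimate $k$ polynomially, even when the bound for each point is optimal.

This paper replaces the fixed vector in \eqref{eq:source} by an arbitrary set and
the order $2$ by an arbitrary order. The resulting bound is nearly tight for each
set separately.

\paragraph{Dimension Reduction Map}
Let $\cX\subseteq\R^d$ be compact, scaled so that $\max_{\bx\in\cX}\|\bx\|=1$. We
measure the quality of a linear map $f:\R^d\to\R^k$ on $\cX$ by its
\emph{distortion}
\[
D=D(\cX):=\sup_{\bx,\by\in\cX}
\big|\langle f(\bx),f(\by)\rangle-\langle\bx,\by\rangle\big|.
\]
If $\cX$ consists of the normalized differences of a data set, then $D\le\epsilon$
makes $f$ an $\epsilon$-Johnson--Lindenstrauss (JL) transform of the data. For a
dense Gaussian map, $\E D\le C(w/\sqrt k+w^2/k)$, where $w$ is the Gaussian width
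of $\cX\cup-\cX$. This is a form of Gordon's theorem \cite{Gordon,Dirksen}. In
Section \ref{sec:trp} we define two widths $w_k\le W$, in which the Gaussian vector
is replaced by a sum of random rank-one tensors. For the Gaussian TRP of order $N$
and every $\cX$, we prove
\begin{equation}\label{eq:headline}
c\left[\frac{w_k}{\sqrt k}+\frac{W^2}{k}\right]\le\E D\le
C\left[\frac{\min\{W,\ w_k\log^{N/2}(e+\sqrt k/w_k)\}}{\sqrt k}
+\frac{W^2\log^{N-1}(ek)}{k}\right].
\end{equation}
The constants depend only on $N$. The upper bound extends to sub-Gaussian factors,
and a refinement of it has the optimal tail for a single vector.

For finite sets, Ahle et al.\ \cite{Ahle} showed that
$k=O(\epsilon^{-2}\log m+\epsilon^{-1}\log^Nm)$ suffices at any fixed order and is
optimal in the worst case; see also \cite{MSW,CJ} for $N=2$. Averages of several
TRPs are analyzed in \cite{RR}, and sparse factors in \cite{DHWZ}. For subspaces of
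dimension $r$, Bujanovi\'c et al.\ \cite{BGKL} obtained $k$ of order $r^{3/2}$ when
$N=2$, and Beretta and Musco \cite{BM} recently obtained
$k=O(\epsilon^{-2}r\log^{N+1}(r/(\epsilon\delta)))$ with failure probability
$\delta$. The latter proof uses the matrix Chernoff bound, which is specific to
subspaces. The closest earlier work is by Chen and Jin \cite{CJ}, who treat general
sets for $N=2$ with a chaining complexity that involves Talagrand's $\gamma_1$
functional. On a subspace their bound is quadratic in the dimension, so it is not
tight. Mendelson \cite{Mendelson} gives chaining bounds for general heavy-tailed
rows. We know of no earlier bound for the TRP that is tight up to logarithms on all
sets, even for $N=2$.

Our proof separates the large and the moderate coordinates of $f(\bx)$, as is usual
in covariance estimation \cite{Bourgain,ALPT}. The main step is to control the large
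coordinates without a net of $\cX$. Choosing $s$ of the $k$ rows after seeing them
costs entropy at most $s\log(ek/s)$. By the transportation method of Marton and
Talagrand \cite{Marton,TalT2}, the chosen rows are small perturbations of
independent ones, and multilinearity lets us expand in the perturbation. We also
use Maurer's vector contraction argument \cite{Maurer} and the convex order form of
the sub-Gaussian comparison theorem \cite{vH}.

\subsection{Notation}
Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean or operator
norm, $[N]=\{1,\dots,N\}$, and $s_+=\max\{s,0\}$. We identify $\R^d$ with
$\R^{d_1}\otimes\dots\otimes\R^{d_N}$ and call the $N$ factors \emph{modes}. The
Khatri--Rao product $\mathbf A\odot\mathbf B$ has columns
$\mathbf A(\cdot,i)\otimes\mathbf B(\cdot,i)$. The symbols $\sigma_i,\sigma_{ij}$
denote independent uniform signs, independent of everything else. Throughout,
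$N\ge2$. The positive constants $c,C,C_0,\dots$ depend only on $N$ and on the
sub-Gaussian constant $\varphi_2$ below, and $c,C$ may change from line to line.

\section{Tensor Random Projection}\label{sec:trp}
Following \cite{SGTU}, the TRP of order $N$ with $T$ replicates, or TRP(T), is
\[
f(\bx):=\frac1{\sqrt{kT}}\sum_{t=1}^T
\big(\mathbf A_1^{(t)}\odot\dots\odot\mathbf A_N^{(t)}\big)^\top\bx,
\qquad \mathbf A_n^{(t)}\in\R^{d_n\times k}.
\]
The plain TRP has $T=1$. We assume that the columns
$\ba_{i,t,n}=\mathbf A_n^{(t)}(\cdot,i)$ are independent and that their laws do not
depend on $i$. Each column $\ba$ has mean zero and identity covariance, and
$\|\langle\ba,\bv\rangle\|_{L_p}\le\varphi_2\sqrt p\,\|\bv\|$ for all $\bv$ and all
$p\ge1$. This includes the i.i.d.\ sub-Gaussian entries considered in \cite{SGTU}.
We call the map \emph{Gaussian} if all columns are standard Gaussian.

For an array $\bg=(\bg_{t,n})_{t\in[T],n\in[N]}$ with $\bg_{t,n}\in\R^{d_n}$, put
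\[
\Gamma(\bg):=\frac1{\sqrt T}\sum_{t=1}^T\bg_{t,1}\otimes\dots\otimes\bg_{t,N},
\qquad P_\bx(\bg):=\langle\Gamma(\bg),\bx\rangle .
\]
The $i$th coordinate of $f(\bx)$ is $\langle\bz_i,\bx\rangle/\sqrt k$, where
$\bz_i=\Gamma((\ba_{i,t,n})_{t,n})$.

\paragraph{Widths}
Let $\bg_1,\dots,\bg_k$ be independent standard Gaussian arrays, and let
$\|\bz\|_*:=\sup_{\bx\in\cX}|\langle\bz,\bx\rangle|$. For $s\in[k]$ define
\[
w_s:=\E\Big\|\frac1{\sqrt s}\sum_{i=1}^s\Gamma(\bg_i)\Big\|_*,\qquad
\bar w:=\max_{s\in[k]}\Big(\frac sk\Big)^{1/4}w_s,\qquad
W:=\max_{\bu\in\R^k,\,\|\bu\|=1}\E\Big\|\sum_{i=1}^ku_i\Gamma(\bg_i)\Big\|_* .
\]
Thus $w_k\le\bar w\le W$. These are expected suprema of \emph{linear} functions of
$\bx$, so they do not change when $\cX$ is replaced by
$\cK:=\operatorname{conv}(\cX\cup-\cX)$. At order one, all of them would equal the
Gaussian width of $\cK$.

\paragraph{Partial Widths}
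The sharpest form of our bound keeps track of the individual modes. For
$I\subseteq[N]$, let $\E_I$ denote Gaussian integration over all $\bg_{t,n}$ with
$n\in I$, and set
\[
P^I_\bx(\bg):=\big(\E_IP_\bx(\bg)^2\big)^{1/2},\qquad
W_I:=\max_{\bu\in\R^k,\,\|\bu\|=1}\E\sup_{\bx\in\cK}
\Big|\sum_{i=1}^k\sigma_iu_iP_\bx^I(\bg_i)\Big| .
\]
In particular $P^\emptyset_\bx=|P_\bx|$, $P^{[N]}_\bx=\|\bx\|$ and $W_{[N]}=1$. For
$\tau\ge1$ let
\[
\Lambda_\tau:=\sum_{I\subseteq[N]}(\tau+\log k)^{|I|/2}\,W_I .
\]

\section{Main Theory}
In this section $f$ is a TRP(T) of order $N$, and $\cX$ is any compact set with
$\max_{\bx\in\cX}\|\bx\|=1$. No constant depends on $\cX$, $k$, $T$ or
$d_1,\dots,d_N$. The proofs are in Appendix \ref{app:main}. We first note that $W$
dominates the partial widths.

\begin{lem}\label{lem:partial}
We have $W_I\le CW$ for every $I\subseteq[N]$. Consequently
$\Lambda_\tau^2\le C(W^2+L)L^{N-1}$, where $L=\tau+\log k$.
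\end{lem}

The next lemma bounds the large coordinates of the sketch, uniformly over the set.
For $0<R\le1$ and $M\ge0$ define
\[
V(R,M):=\sup_{\bx\in\cK,\ \|\bx\|\le R}
\Big(\sum_{i=1}^k\big(|\langle\bz_i,\bx\rangle|-RM\big)_+^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:large}
For every $\tau\ge1$,
\[
\|V(R,M)\|_{L_\tau}\le C\big[R\sqrt k\exp(-cM^{2/N})+\Lambda_\tau\big].
\]
\end{lem}

The first term is already present for a single vector. The second is the whole cost
of uniformity. We can now state the main result.

\begin{thm}\label{thm:upper}
Let $0<\delta<1$, $\tau=\log(e/\delta)$, $L=\log(ek/\delta)$, and
\[
b:=\min\big\{\bar w,\ w_k\log^{N/2}(e+\sqrt k/w_k)\big\}\le W .
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
D\le C\left[\frac{b+\sqrt\tau}{\sqrt k}+\frac{\Lambda_\tau^2}{k}\right]
\le C'\left[\frac{b+\sqrt\tau}{\sqrt k}+\frac{(W^2+L)L^{N-1}}{k}\right].
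\end{equation}
Moreover, $\E D\le C\big[b/\sqrt k+W^2\log^{N-1}(ek)/k\big]$.
\end{thm}

If $\cX$ is one unit vector, then $W\le1$. Since $\log^N(ek)\le C\sqrt k$, the
theorem gives
\[
\PP\big(|\|f(\bx)\|^2-1|\ge\epsilon\big)\le
e\cdot\exp\big[-c\min\{k\epsilon^2,(k\epsilon)^{1/N}\}\big].
\]
This special case improves \eqref{eq:source} and is the optimal bound of
\cite{Ahle}. For general sets, both terms of Theorem \ref{thm:upper} are needed.

\begin{thm}\label{thm:lower}
For the Gaussian \textup{TRP(T)} and every $\cX$,
\[
\E D\ge c\left[\frac{w_k}{\sqrt k}+\frac{W^2}{k}\right],
\qquad\text{and}\qquad \PP\big(D\ge\tfrac12\E D\big)\ge c .
\]
\end{thm}

The two theorems prove \eqref{eq:headline}. In terms of dimension, for
$0<\epsilon<1$ the Gaussian map satisfies $\E D\le\epsilon$
\begin{align*}
\text{only if}\quad k&\ge c\big[\epsilon^{-2}w_k^2+\epsilon^{-1}W^2\big],\\
\text{and whenever}\quad k&\ge C\big[\epsilon^{-2}w_k^2\log^N(e/\epsilon)
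+\epsilon^{-1}W^2\log^{N-1}(ek)\big].
\end{align*}

\section{Examples}\label{sec:examples}
We now evaluate the bounds on specific sets, with proofs in Appendix
\ref{app:examples}. Matrix sketching is treated in Appendix \ref{app:sketch}. The
first example extends the JL guarantee from $m$ vectors to their combinations.

\begin{cor}\label{cor:dictionary}
Let $\bx_1,\dots,\bx_m\in\R^d$ be arbitrary unit vectors, $m\ge3$, and let
$1\le r\le m$. Let $\cX$ be the set of unit vectors of the form $\sum_jc_j\bx_j$
with $\sum_j|c_j|\le\sqrt r$. With probability at least $1-\delta$,
\[
D\le C\left[\sqrt{\frac{r\log m+\log(1/\delta)}{k}}
+\frac{r\log^N(m/\delta)}{k}\right].
\]
\end{cor}

If the $\bx_j$ form an orthonormal basis, then $\cX$ contains all unit vectors that
are $r$-sparse in that basis. So the restricted isometry property holds in any
fixed basis with
\[
k=O(\epsilon^{-2}r\log d+\epsilon^{-1}r\log^Nd).
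\]
Applying \cite{Ahle} on a net gives $r^N$ in place of $r$ in the second term. For
Gaussian factors, nothing in our bound can be improved.

\begin{cor}\label{cor:rip}
Let $f$ be the Gaussian \textup{TRP} with $T=1$ and $d_1=\dots=d_N$, and let $r$ be
an integer with $2\le r\le\sqrt{d_1}$. Let $\mathrm{RIC}_r$ be the supremum of
$|\|f(\bx)\|^2-1|$ over unit vectors with at most $r$ nonzero coordinates. For every
$k$, up to constant factors in both directions,
\[
\E\,\mathrm{RIC}_r\asymp\sqrt{\frac{r\log d}{k}}+\frac{r\log^Nd}{k}.
\]
\end{cor}

The last example shows that both logarithms in \eqref{eq:headline} occur.

\begin{prop}\label{prop:sharp}
Consider the Gaussian \textup{TRP} with $T=1$. For every large $k$, each of the
following holds for some choice of $d_1,\dots,d_N$ and $\cX$.
\begin{enumerate}
\item[(a)] $W^2\le Ck/\log^{N-1}k$ and $\E D\ge1$.
\item[(b)] $w_k\le Ck^{0.3}$, $W\le Ck^{0.35}$ and $\E D\ge ck^{-0.2}\log^{N/2}k$.
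\end{enumerate}
Hence neither the exponent $N-1$ nor the exponent $N/2$ in \eqref{eq:headline} can
be lowered.
\end{prop}

\section{Conclusion}
For fixed order, two mean widths of a set determine the distortion of the Gaussian
TRP(T) on it, up to logarithms of the output dimension whose exponents are optimal.
The upper bound holds for all sub-Gaussian factors. It contains the optimal JL
bound and gives the exact order of the Gaussian restricted isometry constant for
$2\le r\le\sqrt{d_1}$.

We have not tracked how the constants depend on $N$; for $T=1$, exponential
dependence is unavoidable \cite{Ahle}. Our lower bound is only for Gaussian
factors. A two-sided estimate for sign factors would need widths adapted to that
distribution.

\appendix
\section{Proof for Main Theorems}\label{app:main}

\subsection*{Notations for Technical Proofs}
We use symmetrization, the contraction principles for random signs, and the
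inequalities of Bernstein, Harris, Sudakov and Sudakov--Fernique in their textbook
forms \cite{LT,BLM}. The other tools are stated in Appendix \ref{app:tech}.

Write $Y_i(\bx)=\langle\bz_i,\bx\rangle$, so that $\E Y_i(\bx)^2=\|\bx\|^2$. Apply
Lemma \ref{lem:vh} independently to each column. This couples the $i$th row with a
standard Gaussian array $\bg_i$, independently and identically over $i$, so that
\begin{equation}\label{eq:coupling}
\bz_i=\kappa\,\E[\Gamma(\bg_i)\mid\mathcal A].
\end{equation}
Here $\mathcal A$ is generated by all the columns, and $\kappa$ depends only on $N$
and $\varphi_2$. Lemma \ref{lem:hyper} and Jensen's inequality give
\begin{equation}\label{eq:moments}
\|Y_i(\bx)\|_{L_p}\le Cp^{N/2}\|\bx\|\quad(p\ge1),\qquad
\E\Big\|\sum_i\sigma_i\bz_i\Big\|_*\le C\sqrt k\,w_k,\qquad w_k\ge c .
\end{equation}

For fixed $\bg$, the function $\bx\mapsto P^I_\bx(\bg)$ is a Euclidean seminorm. If
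$I\ne\emptyset$, then $P_\bx^I(\bg)^2=T^{-1}\sum_t\|\bx^I_t\|^2$, where the tensor
$\bx_t^I$ is obtained by contracting $\bx$ with $\bg_{t,n}$ in every mode
$n\notin I$. For any two arrays $\bg$ and $\bv$ we have
\begin{equation}\label{eq:shift}
|P_\bx(\bg+\bv)|\le\sum_{I\subseteq[N]}\|\bv\|^{|I|}P^I_\bx(\bg).
\end{equation}
Indeed, expand by multilinearity. The term indexed by $I\neq\emptyset$ is
$T^{-1/2}\sum_t\langle\bx_t^I,\bigotimes_{n\in I}\bv_{t,n}\rangle$. Now use the
Cauchy--Schwarz inequality and
$\sum_t\prod_{n\in I}\|\bv_{t,n}\|^2\le\|\bv\|^{2|I|}$.

\subsection*{Proof for Lemma \ref{lem:partial}}
\begin{proof}
Condition on the modes outside $I$. By Lemma \ref{lem:hyper},
\[
|P^I_\bx(\bg_i)-P^I_\by(\bg_i)|\le P^I_{\bx-\by}(\bg_i)
\le C\,\E_I|P_\bx(\bg_i)-P_\by(\bg_i)| .
\]
Apply Lemma \ref{lem:maurer} to $\psi_i(\bx)=u_iP_\bx^I(\bg_i)$ and
$Z_i(\bx)=C\sigma_iu_iP_\bx(\bg_i)$, and remove the conditioning. This gives
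$\E\sup_{\cK}\sum_i\sigma_iu_iP^I_\bx(\bg_i)\le CW$. The process is symmetric and
vanishes at $\mathbf 0\in\cK$, so absolute values cost a factor of at most $2$. For
the second claim, use this bound when $I\ne[N]$, together with $W_{[N]}=1$.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:large}}
\begin{proof}
The variable $V(R,M)$ is a supremum of distances from linear images of
$(\bz_1,\dots,\bz_k)$ to a cube, so it is convex in the rows. By
\eqref{eq:coupling}, its $L_\tau$ norm is at most $\kappa$ times that of
$V(R,M/\kappa)$ for the Gaussian map. We may therefore assume
$\bz_i=\Gamma(\bg_i)$. By monotone convergence, we may also restrict the supremum
to a finite set $\cF\subseteq\cK$ of vectors of norm at most $R$.

\emph{Step 1: dyadic blocks.}
Let $J$ be the largest integer with $2^{J+1}-1\le k$. For $0\le j\le J$ put
\[
B_j=\{2^j,\dots,2^{j+1}-1\},\qquad\lambda_j=\log(ek/2^j),
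\]
and let $y_j(\bx)$ be the $(2^{j+1}-1)$th largest of the numbers $|P_\bx(\bg_i)|$.
For a constant $C_0$ chosen below, define
\[
a_j(\bx)=2^{j/2}\big(y_j(\bx)-C_0R\lambda_j^{N/2}\big)_+,\qquad
A=\max_{\bx\in\cF}\Big(\sum_{j=0}^Ja_j(\bx)^2\Big)^{1/2}.
\]
The intervals $[2^{j+1}-1,2^{j+2}-2]$, $0\le j\le J$, cover $[k]$, and the $j$th one
contains $2^{j+1}$ integers. Hence
\[
V(R,M)\le\sqrt2A+\sqrt2R\Big(\sum_j2^j(C_0\lambda_j^{N/2}-M)_+^2\Big)^{1/2}.
\]
Only terms with $\lambda_j>(M/C_0)^{2/N}$ contribute to the last sum. Since
$2^j=eke^{-\lambda_j}$ and the $\lambda_j$ are spaced by $\log2$, the sum is at most
$Ck\exp(-cM^{2/N})$. It remains to prove
\begin{equation}\label{eq:Atail}
\PP(A>C\Lambda_\tau)\le e^{-\tau}\qquad\text{for all }\tau\ge1 .
\end{equation}
Indeed, $\Lambda_{v\tau}\le v^{N/2}\Lambda_\tau$ for $v\ge1$, so integrating
\eqref{eq:Atail} gives $\|A\|_{L_\tau}\le C\Lambda_\tau$.

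\emph{Step 2: fixing the profile.}
Suppose that $\theta>0$ and $\PP(A>\theta)>e^{-\tau}$. We will show that
$\theta\le C\Lambda_\tau$. Let $\hat\bx\in\cF$ attain $A$. On the event
$\{A>\theta\}$, round each coordinate of the unit vector $(a_j(\hat\bx)/A)_j$ down to
a multiple of $1/(2\sqrt{J+1})$. The result has norm between $1/2$ and $1$. It
corresponds to a nonnegative integer vector with sum at most $2(J+1)$, so it takes
at most $\binom{3(J+1)}{J+1}\le(k+1)^3$ values. Thus there are a deterministic
vector $\boldsymbol\alpha\ge0$ with $1/2\le\|\boldsymbol\alpha\|\le1$ and an event
$\mathcal E$ with $\PP(\mathcal E)\ge e^{-\tau}(k+1)^{-3}$ on which
\begin{equation}\label{eq:profile}
y_j(\hat\bx)\ge C_0R\lambda_j^{N/2}+\theta\alpha_j2^{-j/2}
\qquad\text{whenever }\alpha_j>0 .
\end{equation}
For the rest of the proof we work under $\PP(\cdot\mid\mathcal E)$.

\emph{Step 3: transporting the selected rows.}
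Rank the rows by decreasing $|P_{\hat\bx}(\bg_i)|$, breaking ties by index. Let
$(\bh_i)_{i\in B_j}$ list the arrays of the rows whose ranks lie in $B_j$, in the
order of their original indices. For each fixed choice of the index sets of the
blocks $0,\dots,j$, the listed arrays are independent standard Gaussians under the
original measure. Sum over these choices. This shows that the conditional law of
$(\bh_i)_{i<2^{j+1}}$ has density at most
$\PP(\mathcal E)^{-1}\prod_{l\le j}\binom{k}{2^l}$ with respect to the standard
Gaussian measure. Its relative entropy is therefore at most
\[
\tau+3\log(k+1)+\sum_{l\le j}2^l\lambda_l\le\tau+7\cdot2^j\lambda_j .
\]
Lemma \ref{lem:transport} provides \emph{independent standard Gaussian} arrays
$(\bh_i')_{i<2^{J+1}}$ such that, for every $j$,
\[
\E\sum_{i\in B_j}\|\bh_i-\bh'_i\|^2\le2^{j-1}\mu_j,\qquad
\mu_j:=28\lambda_j+4\tau2^{-j}.
\]
Call $i\in B_j$ \emph{good} if $\|\bh_i-\bh_i'\|^2\le\mu_j$. By Markov's inequality,
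the expected number of good indices in $B_j$ is at least $2^{j-1}$.

\emph{Step 4: comparing the two samples.}
If $\alpha_j>0$ and $i\in B_j$, then \eqref{eq:shift} and \eqref{eq:profile} give
\[
\one\{i\text{ good}\}\big(C_0R\lambda_j^{N/2}+\theta\alpha_j2^{-j/2}\big)
\le\sum_I\mu_j^{|I|/2}P^I_{\hat\bx}(\bh'_i).
\]
Multiply by $u_i=\alpha_j2^{-j/2}$, sum over $i$, and take expectations. Note that
$\|\bu\|=\|\boldsymbol\alpha\|$. With $S=\sum_j\alpha_j2^{j/2}\lambda_j^{N/2}$, we
obtain
\[
\frac{C_0RS}2+\frac\theta8\le\sum_I\E\max_{\bx\in\cF}
\sum_j\sum_{i\in B_j}u_i\mu_j^{|I|/2}P^I_\bx(\bh_i').
\]
On the right side, the weights are deterministic and the arrays are independent.
Also $\E P^I_\bx(\bh_i')\le R$ for each $\bx\in\cF$, and $1\le\mu_j\le\mu_0$. After
centering and symmetrization, the right side is at most
\[
2^NR\sum_j\alpha_j2^{j/2}\mu_j^{N/2}+2\sum_I\mu_0^{|I|/2}W_I
\le C_1RS+C\tau^{N/2}\sum_{j\ge0}2^{j(1-N)/2}+C\Lambda_\tau ,
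\]
where $C_1$ does not depend on $C_0$. The series converges because $N\ge2$, and
$\tau^{N/2}\le\Lambda_\tau$ because $W_{[N]}=1$. The choice $C_0=2C_1$ cancels the
terms containing $S$ and leaves $\theta\le C\Lambda_\tau$. This proves
\eqref{eq:Atail}.
\end{proof}

Two more lemmas are needed to obtain the term $\bar w$ without a logarithm. The
first allows weights that depend on the rows.

\begin{lem}\label{lem:multiplier}
Let $\xi_i=\xi((\ba_{i,t,n})_{t,n})$ for a measurable function $\xi\ge0$. Then
\[
\E\Big\|\sum_{i=1}^k\sigma_i\xi_i\bz_i\Big\|_*\le C\|\xi_1\|_{L_{16}}\sqrt k\,\bar w .
\]
\end{lem}

\begin{proof}
By \eqref{eq:coupling} we may replace $\bz_i$ by $\Gamma(\bg_i)$. For a function $F$
with values in $[0,1]$, let
\[
\Psi(F)=\E\Big\|\sum_i\sigma_i\theta_i\Gamma(\bg_i)\Big\|_*,
\]
where the pairs $(\theta_i,\bg_i)$ are i.i.d., $\theta_i\in\{0,1\}$, and
$\PP(\theta_i=1\mid\bg_i)=F(\bg_i)$. We can realize
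$\theta_i=\one\{U_i\le F(\bg_i)\}$ with independent uniform $U_i$. The contraction
principle then shows that $\Psi$ is monotone. Splitting the interval $[0,F]$ at
$\min\{F,F_1\}$ shows that $F\le F_1+F_2$ implies $\Psi(F)\le\Psi(F_1)+\Psi(F_2)$.
Since $\sqrt s\,w_s\le(sk)^{1/4}\bar w$, conditioning on $s=\sum_i\theta_i$ gives
\[
\Psi(q)\le q^{1/4}\sqrt k\,\bar w\qquad\text{for every constant }q\in[0,1].
\]

Let $\psi(q)=\sup\{\Psi(F):\E F(\bg_1)\le q\}$, and take $F$ with
$\E F(\bg_1)\le q$. Put $\tilde\bg_i=\sqrt{1/7}\,\bg_i+\sqrt{6/7}\,\bg_i'$, with new
independent standard Gaussian arrays $\bg'_i$. By multilinearity,
$\E[\Gamma(\tilde\bg_i)\mid\bg_i,\theta_i]=7^{-N/2}\Gamma(\bg_i)$. Jensen's
inequality yields
\[
\Psi(F)\le7^{N/2}\Psi(\tilde F),\qquad
\tilde F(\tilde\bg_1):=\E[F(\bg_1)\mid\tilde\bg_1].
\]
By the second part of Lemma \ref{lem:hyper},
$\E\tilde F^2\le(\E F^{8/7})^{7/4}\le q^{7/4}$. We have
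$\tilde F\le\sqrt q+\tilde F\one\{\tilde F>\sqrt q\}$, and the last function has mean
at most $q^{5/4}$. Therefore
\[
\psi(q)\le7^{N/2}\big[q^{1/8}\sqrt k\,\bar w+\psi(q^{5/4})\big].
\]
We iterate this for $q\le1/2$. The remainder tends to zero, by the crude bound
$\psi(q)\le k\sqrt{qd}$. Thus
\[
\psi(q)\le\sqrt k\,\bar w\sum_{j\ge0}7^{N(j+1)/2}q^{(5/4)^j/8}
\le Cq^{1/8}\sqrt k\,\bar w .
\]
For $q>1/2$ the last bound follows from $\psi(q)\le\Psi(1)$. To finish, write
$\xi_i=\int_0^\infty\one\{\xi_i>v\}\,dv$ and use
$\int_0^\infty\PP(\xi_1>v)^{1/8}dv\le2\|\xi_1\|_{L_{16}}$.
\end{proof}

The second lemma shows that $w_k$ controls the ordinary Gaussian width of subsets
that are not too large.

\begin{lem}\label{lem:finite}
There is $c_1\in(0,1]$ such that the following holds for every finite
$\cF\subseteq\cK$. If $\log|\cF|\le c_1k$, then
$\E\max_{\bx\in\cF}\langle\boldsymbol\gamma,\bx\rangle\le Cw_k$, where
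$\boldsymbol\gamma$ is standard Gaussian in $\R^d$. If $\cF$ is $\eta$-separated and
of any size, then $\eta^2\min\{\log|\cF|,k\}\le Cw_k^2$.
\end{lem}

\begin{proof}
Since $w_k\ge c$, we may assume that $k$ is large. For $\bx\ne\by$, the variables
$Q_i=P^{\{1\}}_{\bx-\by}(\bg_i)^2/\|\bx-\by\|^2$ are independent and nonnegative,
with $\E Q_i=1$ and $\E Q_i^2\le C$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$
and Chernoff's method give $\PP(\sum_iQ_i\le k/2)\le e^{-3c_1k}$ for a suitable
$c_1$. If $\log|\cF|\le c_1k$, then with probability at least $1/2$,
\[
\frac1k\sum_iP^{\{1\}}_{\bx-\by}(\bg_i)^2\ge\frac12\|\bx-\by\|^2
\qquad\text{for all }\bx,\by\in\cF .
\]
Given the modes $2,\dots,N$, the process $k^{-1/2}\sum_iP_\bx(\bg_i)$ is centered
Gaussian, and the left side is the variance of its increment. The
Sudakov--Fernique inequality proves the first claim. The second follows from
Sudakov's inequality, applied to a subset of size
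$\min\{|\cF|,\lfloor e^{c_1k}\rfloor\}$.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:upper}}
\begin{proof}
It suffices to prove the first inequality in \eqref{eq:upper}. The second follows
from Lemma \ref{lem:partial}. The bound on $\E D$ then follows by integration,
because $b\ge w_k\ge c$ and $\log^N(ek)\le C\sqrt k$.

\emph{Step 1: truncation.}
Polarization gives
$kD\le2\sup_{\bx\in\cK}|\sum_i(Y_i(\bx)^2-\|\bx\|^2)|$. Let
\[
\rho=\min\{1,(w_k+\sqrt\tau)/\sqrt k\},\qquad M=C_2\log^{N/2}(e/\rho).
\]
Note that $\rho k\le\sqrt k(b+\sqrt\tau)$. For $C_2$ large enough,
\eqref{eq:moments} and Lemma \ref{lem:large} give
\begin{equation}\label{eq:excess}
\sup_{\bx\in\cK}\E(|Y_1(\bx)|-M)_+^2\le C\rho,\qquad
\|V(1,M)\|_{L_\tau}^2\le C(\rho k+\Lambda_\tau^2).
\end{equation}
Let $\chi$ be the even function with $\chi(0)=0$ and
$\chi'(s)=2\min\{s,(2M-s)_+\}$ for $s\ge0$. Then $\chi'$ is $2$-Lipschitz, and
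\[
0\le\chi\le2M^2,\qquad|\chi'(s)|\le2\min\{|s|,M\},\qquad
0\le s^2-\chi(s)\le2(|s|-M)_+^2 .
\]
Put $G(\bx)=\sum_i[\chi(Y_i(\bx))-\E\chi(Y_i(\bx))]$ and $Z=\sup_\cK|G|$. Then
\[
kD\le2Z+4V(1,M)^2+C\rho k .
\]
We bound $V(1,M)$ by \eqref{eq:excess} and Markov's inequality. We bound $Z$ by
Lemma \ref{lem:bousquet}, using $\E\chi(Y_1(\bx))^2\le C$. With probability at least
$1-2e^{-\tau}\ge1-\delta$,
\[
kD\le C\big[\E Z+\sqrt{k\tau}+M^2\tau+\rho k+\Lambda_\tau^2\big].
\]
If $\tau\le k$, then $\rho\ge\sqrt{\tau/k}$, so $M^2\tau\le C\sqrt{k\tau}$. If
$\tau>k$, then $M=C_2$, so $M^2\tau\le C\Lambda_\tau^2$. It remains to show that
\begin{equation}\label{eq:goal}
\E Z\le C\big[\sqrt k\,b+\rho k+\Lambda_\tau^2\big].
\end{equation}

Symmetrization, contraction and \eqref{eq:moments} give $\E Z\le CM\sqrt k\,w_k$.
This proves \eqref{eq:goal} when $b$ equals the second expression in its
definition. It also proves \eqref{eq:goal} when $\rho\ge\rho_0$, for any fixed
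constant $\rho_0>0$. We now assume $b=\bar w$ and $\rho<\rho_0$, with $\rho_0$
small. In particular $w_k\le\rho\sqrt k$.

\emph{Step 2: a coarse net.}
Let $\eta=\rho^{1/4}$. Take a maximal $\eta$-separated set $\cK_0\subseteq\cK$
containing $\mathbf0$, and put $p=\log|\cK_0|\ge\log2$. Lemma \ref{lem:finite} gives
$\min\{p,k\}\le Cw_k^2/\eta^2\le C\rho^{3/2}k$. For $\rho_0$ small, the last bound is
below $c_1k$. Hence $p<c_1k$ and
\begin{equation}\label{eq:netsize}
\eta\sqrt{kp}+M^2p\le C\rho k .
\end{equation}
For $\bx,\by\in\cK$, the increment $\chi(Y_1(\bx))-\chi(Y_1(\by))$ is bounded in
modulus by $2M^2$. It is also bounded by $2(|Y_1(\bx)|+|Y_1(\by)|)|Y_1(\bx-\by)|$, so
its $L_2$ norm is at most $C\|\bx-\by\|$. By Bernstein's inequality, Lemma
\ref{lem:chaining}(b) applies to $G$ on $\cK_0$. Since $G(\mathbf0)=0$, Lemma
\ref{lem:finite} and \eqref{eq:netsize} yield
\[
\E\max_{\by\in\cK_0}|G(\by)|\le C(\sqrt k\,w_k+M^2p)\le C\rho k .
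\]
For $\by\in\cK_0$ let
$Z_\by=\sup\{|G(\bx)-G(\by)|:\bx\in\cK,\ \|\bx-\by\|\le\eta\}$. Lemma
\ref{lem:bousquet}, a union bound and \eqref{eq:netsize} give
$\E\max_\by Z_\by\le2\max_\by\E Z_\by+C\rho k$. Consequently
\begin{equation}\label{eq:cells}
\E Z\le2\max_{\by\in\cK_0}\E Z_\by+C\rho k .
\end{equation}

\emph{Step 3: linearizing around a net point.}
For real $a,s$ let $\Delta_a(s)=\chi(a+s)-\chi(a)-\chi'(a)s$, so that
$|\Delta_a'(s)|\le2|s|$. Let $\bar s$ be the point of $[-1,1]$ nearest to $s$. Then
\[
\chi(a+s)-\chi(a)=\big[\chi'(a)s+\Delta_a(\bar s)\big]
+\big[\Delta_a(s)-\Delta_a(\bar s)\big].
\]
The first bracket vanishes at $s=0$ and is $2(1+|a|)$-Lipschitz in $s$. The modulus
of the second is at most $(s^2-1)_+\le16(|s|/2-1/4)_+^2$.

Fix $\by\in\cK_0$, symmetrize $Z_\by$, and use this decomposition with $a=Y_i(\by)$
and $s=Y_i(\bx-\by)$. The vector $(\bx-\by)/2$ lies in $\cK$ and has norm at most
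$\eta/2$. Apply the contraction principle to the first bracket, conditionally on
the rows. We obtain
\[
\E Z_\by\le C\,\E\Big\|\sum_i\sigma_i(1+|Y_i(\by)|)\bz_i\Big\|_*
+32\,\E V\Big(\frac\eta2,\frac1{2\eta}\Big)^2 .
\]
The first term is at most $C\sqrt k\,\bar w$, by Lemma \ref{lem:multiplier} and
\eqref{eq:moments}. By Lemma \ref{lem:large}, the second is at most
$C[k\exp(-c\eta^{-2/N})+\Lambda_2^2]\le C[\rho k+\Lambda_\tau^2]$. With
\eqref{eq:cells}, this proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:lower}}
\begin{proof}
The distortion $D$ is a seminorm of a matrix-valued Gaussian polynomial of degree
$2N$. The probability bound therefore follows from Lemma \ref{lem:hyper} and the
Paley--Zygmund inequality.

Put $\Theta=k\,\E D$ and fix a unit vector $\by\in\cX$. Given the modes
$2,\dots,N$, the variable $P_\by(\bg_1)$ is centered Gaussian. Hence its fourth
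moment is at least $3$, and its square has variance at least $2$. By Lemma
\ref{lem:hyper},
\begin{equation}\label{eq:theta}
\Theta\ge\E\Big|\sum_i(P_\by(\bg_i)^2-1)\Big|\ge c\sqrt k .
\end{equation}

\emph{Step 1: the width $w_k$.}
For $0\le n\le N$, with $[0]=\emptyset$, define
\[
m_n=\E\Big\|\sum_i\sigma_iP_\by^{[n]}(\bg_i)\Gamma(\bg_i)\Big\|_* .
\]
Then $m_N=\sqrt k\,w_k$. The vectors $P_\by(\bg_i)\Gamma(\bg_i)$ have mean $\by$, so
desymmetrization and \eqref{eq:theta} give $m_0\le2\Theta+\sqrt k\le C\Theta$. We
claim that $m_n\le Cm_{n-1}$ for each $n\in[N]$.

Condition on all modes except $n$, and let $\bh_i\in\R^{Td_n}$ collect the mode-$n$
variables of $\bg_i$. Then $\Gamma(\bg_i)$ is linear in $\bh_i$, and
$P_\by^{[n-1]}(\bg_i)$ is a Euclidean seminorm of $\bh_i$. After rotating each
$\bh_i$, we can write
\[
\Gamma(\bg_i)=\sum_jh_{ij}\bv_{ij},\qquad
P_\by^{[n-1]}(\bg_i)=\beta_i(\bh_i):=\Big(\sum_j\beta_{ij}h_{ij}^2\Big)^{1/2},
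\]
with fixed vectors $\bv_{ij}$ and fixed numbers $\beta_{ij}\ge0$ that satisfy
$\sum_j\beta_{ij}=P_\by^{[n]}(\bg_i)^2$. The sum defining $m_{n-1}$ has the same
conditional law as $\sum_{i,j}\sigma_{ij}\beta_i(\bh_i)|h_{ij}|\bv_{ij}$.

Write $\bh_i=(\bh_i'+\bh_i'')/\sqrt2$ with independent standard Gaussian vectors.
Given $\bh'_i$, the variables $|h_{ij}|$ are independent, and $\beta_i(\bh_i)$ is
nondecreasing in each of them. Harris' inequality gives
\[
\E\big[\beta_i(\bh_i)|h_{ij}|\,\big|\,\bh_i'\big]
\ge\E[\beta_i(\bh_i)\mid\bh'_i]\;\E\big[|h_{ij}|\,\big|\,\bh_i'\big]
\ge\tfrac12\,\E\beta_i(\bh_i'')\,|h'_{ij}|
\ge cP_\by^{[n]}(\bg_i)|h'_{ij}| .
\]
The second inequality uses convexity and the symmetry of $\bh_i''$, and the third
uses Lemma \ref{lem:hyper}. By Jensen's inequality and the contraction principle,
\[
\E\Big\|\sum_{i,j}\sigma_{ij}\beta_i(\bh_i)|h_{ij}|\bv_{ij}\Big\|_*
\ge c\,\E\Big\|\sum_{i,j}\sigma_{ij}P_\by^{[n]}(\bg_i)|h'_{ij}|\bv_{ij}\Big\|_* .
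\]
The sum on the right has the conditional law of the sum defining $m_n$. This proves
the claim, and so
\begin{equation}\label{eq:wk}
\sqrt k\,w_k\le C\Theta .
\end{equation}

\emph{Step 2: the width $W$.}
Let $\bu$ be a unit vector, arranged so that $|u_1|\ge\dots\ge|u_k|$, and put
$s=\min\{k,\lceil\Theta\rceil\}$. By \eqref{eq:theta}, $s\le C\Theta$. Deleting
independent centered summands cannot increase the expectation of a seminorm. Hence
\[
\E\Big\|\sum_{i\le s}u_i\Gamma(\bg_i)\Big\|_*
\le\Big(\E\sup_{\bx\in\cX}\sum_{i\le s}P_\bx(\bg_i)^2\Big)^{1/2}
\le\sqrt{s+\Theta}\le C\sqrt\Theta .
\]
Any remaining weights satisfy $|u_i|\le\Theta^{-1/2}$. By contraction and
\eqref{eq:wk}, they contribute at most $\Theta^{-1/2}\sqrt k\,w_k\le C\sqrt\Theta$.
Thus $W^2\le C\Theta$, which together with \eqref{eq:wk} proves the theorem.
\end{proof}

\section{Proof for the Examples}\label{app:examples}

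\subsection*{Proof for Corollary \ref{cor:dictionary}}
\begin{proof}
Let $p=2\log m$. We have $\|\bz\|_*\le\sqrt r\max_j|\langle\bz,\bx_j\rangle|$. The
expected maximum of $m$ variables is at most $e$ times their largest $L_p$ norm. So
Lemma \ref{lem:weibull} gives $w_s\le C\sqrt r(\sqrt p+p^{N/2}/\sqrt s)$, and
\[
\frac{\bar w}{\sqrt k}
\le C\Big[\sqrt{\frac{rp}k}+k^{-1/4}\sqrt{\frac{rp^N}{k}}\Big]
\le C\Big[\sqrt{\frac{rp}k}+\frac{rp^N}k\Big].
\]

Next we show that $W_I\le C\sqrt r\,p^{(N-|I|)/2}$. This is clear for $I=[N]$.
Otherwise choose $n\notin I$, put $I'=I\cup\{n\}$, fix a unit vector $\bu$, and
condition on the modes outside $I'$. The formula
\[
\nu(\bx)=\Big(\sum_iu_i^2P^{I'}_\bx(\bg_i)^2\Big)^{1/2}
\]
now defines a fixed Euclidean seminorm. The difference
$|P^I_\bx(\bg_i)-P^I_\by(\bg_i)|$ is at most $P^I_{\bx-\by}(\bg_i)$. The latter is a
seminorm of the mode-$n$ Gaussian variables with $L_2$ norm
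$P^{I'}_{\bx-\by}(\bg_i)$. By Lemma \ref{lem:hyper} its sub-Gaussian norm is of the
same order. Hence the increments of $\sum_i\sigma_iu_iP^I_\bx(\bg_i)$, which is a sum
of independent symmetric terms, have sub-Gaussian norm at most $C\nu(\bx-\by)$.

Compare this process, by Lemma \ref{lem:chaining}(a), with the centered Gaussian
process that is linear in $\bx$ and has variance $\nu(\bx)^2$. The conditional
expected supremum over $\cK$ is at most $C\sqrt{rp}\max_j\nu(\bx_j)$. Each
$\nu(\bx_j)^2$ is a nonnegative Gaussian polynomial of degree at most $2(N-|I|-1)$
with mean $1$. So $\E\max_j\nu(\bx_j)\le Cp^{(N-|I|-1)/2}$, which gives the bound on
$W_I$.

It follows that $\Lambda_\tau^2\le Cr(p+\tau+\log k)^N$. Finally,
$\log k\le\log m+(\log(k/r))_+$ and $(r/k)(\log(k/r))_+^N\le C\sqrt{r/k}$. The first
inequality in \eqref{eq:upper} now gives the result.
\end{proof}

\subsection*{Proof for Corollary \ref{cor:rip}}
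\begin{proof}
The upper bound follows by integrating Corollary \ref{cor:dictionary} for the
standard basis. For the lower bound, let $s=\lfloor r/2\rfloor$ and let $\cX$ be the
set of $s$-sparse unit vectors. Any two of them lie in a coordinate subspace of
dimension $r$, so $D(\cX)\le\mathrm{RIC}_r$.

Choose $s$ disjoint subsets of $[d_1]$, each of size $\lfloor\sqrt{d_1}\rfloor$. For
each subset and each mode $n$, pick the index in the subset at which the mode-$n$
factor of the first row is largest in modulus. This selects $s$ distinct entries of
$\Gamma(\bg_1)$, each with expected modulus at least $c\log^{N/2}d$. Hence
$W\ge w_1\ge c\sqrt r\log^{N/2}d$.

By the standard greedy packing bound, $\cX$ contains a $\frac12$-separated set whose
cardinality has logarithm at least $cs\log(d/s)\ge cr\log d$. Lemma \ref{lem:finite}
gives $w_k^2\ge c\min\{r\log d,k\}$. Now apply Theorem \ref{thm:lower}. When
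$k<r\log d$, the term $r\log^Nd/k$ already dominates $\sqrt{r\log d/k}$.
\end{proof}

\subsection*{Proof for Proposition \ref{prop:sharp}}
\begin{proof}
We use the following fact. For $1\le l\le N$ and large $k$, a product of $l$
independent standard Gaussians exceeds $c\log^{l/2}k$ in modulus with probability at
least $2k^{-0.1}$. To see this, require each factor to exceed a small multiple of
$\sqrt{\log k}$.

(a) Let $\cX$ be the unit sphere of $\mathbf e_1^{\otimes(N-1)}\otimes\R^r$. By
isotropy, $W\le\sqrt r$. On this subspace the $i$th row is $\xi_i\bh_i$, where
$\xi_i$ is a product of $N-1$ standard Gaussians and $\bh_i$ is an independent
standard Gaussian vector in $\R^r$. Thus $k(D+1)\ge\max_i\xi_i^2\|\bh_i\|^2$.
Choosing $i$ to maximize $\xi_i^2$ gives $k(\E D+1)\ge cr\log^{N-1}k$. Take
$r=\lceil2k/(c\log^{N-1}k)\rceil$.

(b) Let $s=\lfloor k^{0.9}\rfloor$ and $h=k^{-0.1}$. Let each mode be
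$\R\mathbf e_0\oplus\R^q$, where $q\to\infty$ with $k$ fixed. Let $\cX$ consist of
$\by=\mathbf e_0^{\otimes N}$ and all tensors
\[
\bx=hq^{-N/2}\sum_{j=1}^s\bv_{j,1}\otimes\dots\otimes\bv_{j,N},
\]
where $\bv_{1,n},\dots,\bv_{s,n}$ are orthonormal in $\R^q$ for each $n$. These
tensors are orthogonal to $\by$ and have norm less than $1$ for large $q$.

Let $\mathbf H_n\in\R^{q\times k}$ be the $\R^q$ part of the $n$th factor matrix, and
let $\mathbf Q_n=\mathbf H_n(\mathbf H_n^\top\mathbf H_n)^{-1/2}$. The columns of
$\mathbf Q_n$ are orthonormal, and $\|q^{-1/2}\mathbf H_n-\mathbf Q_n\|\to0$ in every
$L_p$. Therefore $P_\bx(\bg_i)$ equals
\[
\pi_i(\bx):=h\sum_{j=1}^s\prod_{n=1}^N\langle\mathbf Q_n(\cdot,i),\bv_{j,n}\rangle
\]
up to an error whose supremum over $i$ and $\bx$ tends to zero in $L_2$. The
Cauchy--Schwarz and Bessel inequalities in the first two modes give
$\max_i|\pi_i|\le h$ and $\sum_i|\pi_i|\le hs$. Hence
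\[
w_k\le1+hs/\sqrt k+o(1),\qquad W\le1+h\sqrt s+o(1).
\]
By taking the $\bv_{j,n}$ to be signed columns of $\mathbf Q_n$, we can make
$(\pi_i)_i$ any vector with $s$ entries equal to $\pm h$ and the rest zero. With
probability at least $1/2$, at least $s$ of the numbers $|P_\by(\bg_i)|$ exceed
$c\log^{N/2}k$. Consequently
\[
k\,\E D\ge\E\sup_{\bx\ne\by}\sum_iP_\by(\bg_i)P_\bx(\bg_i)
\ge chs\log^{N/2}k-o(1).
\]
A sufficiently large $q$ gives (b).
\end{proof}

\section{Application: Sketching}\label{app:sketch}
Write $f(\bx)=\boldsymbol\Omega^\top\bx$. Let $\mathbf B$ be a matrix with $d$ rows
and $\|\mathbf B\|=1$, and let $r=\|\mathbf B\|_F^2$ be its stable rank. Take
$\cX=\{\mathbf B\bv:\|\bv\|\le1\}$, so that $\|\bz\|_*=\|\mathbf B^\top\bz\|$. For a
unit vector $\bu$, the sum $\sum_iu_i\Gamma(\bg_i)$ is isotropic, so $W\le\sqrt r$.
By Theorem \ref{thm:upper}, with probability at least $1-\delta$ and
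$L=\log(ek/\delta)$,
\[
\|\mathbf B^\top\boldsymbol\Omega\boldsymbol\Omega^\top\mathbf B
-\mathbf B^\top\mathbf B\|
\le C\left[\sqrt{\frac{r+\log(1/\delta)}k}+\frac{(r+L)L^{N-1}}k\right].
\]
The rank of $\mathbf B$ does not enter. If $\mathbf B$ has orthonormal columns, this
is a subspace embedding bound. Compared with \cite{BM}, the term $r/\epsilon^2$ in
the required dimension carries no logarithm. For subspaces, covariance estimates
such as \cite{Tikhomirov} offer another route to bounds of this kind, and we record
this special case only for comparison.

\section{Technical Lemmas}\label{app:tech}
All results in this section are known.

\begin{lem}[Hypercontractivity {\cite[Section 3.2]{dlPG}, \cite{Nelson}}]
\label{lem:hyper}
Let $F$ be a polynomial of degree at most $l$ in independent standard Gaussian
variables, with values in a finite-dimensional space with a seminorm $|\cdot|$. Then
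$(\E|F|^p)^{1/p}\le C_l\,p^{l/2}\,\E|F|$ for $p\ge1$, where $C_l$ depends only on $l$.

If $\bg,\bg'$ are independent standard Gaussian vectors, $0<\varrho<1$, and
$\tilde\bg=\varrho\bg+\sqrt{1-\varrho^2}\,\bg'$, then
$\|\E[F(\bg)\mid\tilde\bg]\|_{L_2}\le\|F(\bg)\|_{L_{1+\varrho^2}}$ for every bounded
measurable real function $F$.
\end{lem}

\begin{lem}[Sub-Gaussian comparison \cite{vH}]\label{lem:vh}
Let $\ba$ be a centered random vector with
$\|\langle\ba,\bv\rangle\|_{L_p}\le\varphi_2\sqrt p\,\|\bv\|$ for all $\bv$ and
$p\ge1$. Then $\ba$ can be coupled with a standard Gaussian vector $\bg$ so that
$\ba=C\varphi_2\,\E[\bg\mid\ba]$, where $C$ is universal.
\end{lem}

\begin{lem}[Transportation \cite{TalT2}]\label{lem:transport}
Let $\bh\in\R^q$ be a random vector with a density. There is a standard Gaussian
vector $\bh'$, which is a function of $\bh$, such that for every $j\le q$,
\[
\E\sum_{l\le j}(h_l-h_l')^2\le2H_j .
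\]
Here $H_j$ is the relative entropy of the law of $(h_1,\dots,h_j)$ with respect to
the standard Gaussian measure on $\R^j$.
\end{lem}

\begin{proof}
This is Talagrand's construction. Obtain $h_l'$ from $h_l$ by the nondecreasing map
that sends its conditional law, given $h_1,\dots,h_{l-1}$, to the standard normal
law. Apply the one-dimensional inequality of \cite{TalT2} conditionally, and sum
over $l\le j$ by the chain rule for relative entropy.
\end{proof}

\begin{lem}[Talagrand--Bousquet inequality {\cite[Chapter 12]{BLM}}]
\label{lem:bousquet}
Let $X_1,\dots,X_k$ be i.i.d. Let $Z=\sup_F|\sum_i(F(X_i)-\E F(X_i))|$, where $F$
ranges over a separable class with $|F|\le H$ and $\E F(X_1)^2\le v^2$. Then, for a
universal $C$ and all $\tau>0$,
\[
\PP\big(Z>2\E Z+C(v\sqrt{k\tau}+H\tau)\big)\le e^{-\tau}.
\]
\end{lem}

\begin{lem}[Generic chaining {\cite{TalBook}, \cite[Theorem 3.5]{Dirksen}}]
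\label{lem:chaining}
Let $(X_\bx)_{\bx\in\cF}$ be a separable process, where
$\mathbf0\in\cF\subseteq\R^d$ and $X_{\mathbf0}=0$. The following hold with a
universal $C$.
\begin{enumerate}
\item[(a)] If $(G_\bx)$ is a centered Gaussian process and
$\|X_\bx-X_\by\|_{L_p}\le\sqrt p\,\|G_\bx-G_\by\|_{L_2}$ for all $\bx,\by$ and $p\ge1$,
then $\E\sup_\cF|X_\bx|\le C\,\E\sup_\cF G_\bx$.
\item[(b)] If $\cF$ is finite and
$\PP(|X_\bx-X_\by|>v\|\bx-\by\|\sqrt\tau+H\tau)\le2e^{-\tau}$ for all $\bx,\by$ and
$\tau>0$, then, for a standard Gaussian vector $\boldsymbol\gamma$,
\[
\E\max_\cF|X_\bx|\le C\Big(v\,\E\max_\cF\langle\boldsymbol\gamma,\bx\rangle
+H\log|\cF|\Big).
\]
\end{enumerate}
\end{lem}

Part (b) is the mixed-tail bound $\gamma_2+\gamma_1$, with the discrete metric in
$\gamma_1$, combined with the majorizing measure theorem.

\begin{lem}[Sums with stretched exponential tails {\cite[Theorem 3.1]{KC}}]
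\label{lem:weibull}
Let $N\ge2$. If $X_1,\dots,X_s$ are independent and centered, with
$\|X_i\|_{L_p}\le p^{N/2}$ for all $p\ge1$, then
$\|\sum_iX_i\|_{L_p}\le C(\sqrt{sp}+p^{N/2})$ for all $p\ge1$.
\end{lem}

\begin{lem}[Vector contraction, after \cite{Maurer}]\label{lem:maurer}
Let $\psi_i$ be continuous functions on a compact set. Let $Z_i$ be independent
symmetric random continuous functions on that set, with integrable suprema. If
$|\psi_i(\bx)-\psi_i(\by)|\le\E|Z_i(\bx)-Z_i(\by)|$ for all $i,\bx,\by$, then
\[
\E\sup_\bx\sum_i\sigma_i\psi_i(\bx)\le\E\sup_\bx\sum_iZ_i(\bx).
\]
\end{lem}

\begin{proof}
For any continuous function $F$,
\begin{align*}
2\,\E\sup_\bx[F(\bx)+\sigma_i\psi_i(\bx)]
&=\sup_{\bx,\by}[F(\bx)+F(\by)+\psi_i(\bx)-\psi_i(\by)]\\
&\le\E\sup_{\bx,\by}\big[F(\bx)+F(\by)+|Z_i(\bx)-Z_i(\by)|\big]\\
&=2\,\E\sup_\bx[F(\bx)+Z_i(\bx)].
\end{align*}
In the last step, the absolute value is dropped by exchanging $\bx$ and $\by$, and
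then the symmetry of $Z_i$ is used. Apply this to one summand at a time,
conditionally on the others.
\end{proof}

\end{document}
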